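# Predicting entanglement by regression: the optimal number of copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement of an unknown state can be predicted by regression, as the expectation of a fixed observable measured on $c$ copies of the state. Numerical experiments on two qubits indicate that such predictions improve with $c$. In this work we determine the best possible rate for the negativity, in every dimension. For $d_A\times d_B$ states with $d_A\leqslant d_B$, the smallest worst-case bias is $d_A\min\{1,\sqrt{d_B}/c\}$, up to absolute constants. Thus $\Theta(d^{3/2}/\epsilon)$ copies are necessary and sufficient for a small bias $\epsilon$ on $d\times d$ states. We also prove that (i) the standard observables built from moments of the partial transpose need $\Theta(d^2/\epsilon)$ copies, (ii) the robustness of entanglement and the convex roof of the negativity need $\Omega(d^2/\epsilon)$ copies, and (iii) every normalized convex entanglement monotone needs $\Omega(d/\sqrt\epsilon)$ copies. Finally, we find the order of the variance-regularized cost when the variance has a small weight.

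## I. Introduction

Entanglement measures are nonlinear functions of the state. To read one from an expectation value, several copies of the state have to be measured together. Kardashin, Balkybek, Palyulin and Antipin [1] proposed to learn the required observable from labeled states, by minimizing a weighted sum of its squared bias and its variance. For the negativity of random two-qubit states, one copy had no predictive power, two copies did much better, and four did better still. These authors suggested that more copies should give increasingly tight bounds on entanglement measures. They also asked how well regression can work in higher dimensions, and for measures that are hard to compute.

We study these questions for the best possible observable, so that the answers do not depend on an ansatz or a training algorithm. For $d\times d$ states and $\epsilon$ below an absolute constant, the number of copies needed for bias at most $\epsilon$ on all states is as follows.

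| Predicted quantity | Number of copies |
|---|---|
| Negativity | $\Theta(d^{3/2}/\epsilon)$ |
| Negativity, from moments of the partial transpose | $\Theta(d^2/\epsilon)$ |
| Robustness, convex roof of the negativity | $\Omega(d^2/\epsilon)$ |
| Any normalized convex monotone, $d\geqslant4$ | $\Omega(d/\sqrt\epsilon)$ |

The first line is the main result. Together with the second, it has an unexpected consequence. The negativity depends only on the spectrum of the partial transpose, yet no prediction that depends only on this spectrum is optimal in high dimension. The optimal observable also uses mixed moments of the partial transpose and a reduced state.

Section II defines the problem, and Section III compares it with earlier work. Section IV develops the tools, which Section V applies to the four tasks above and to the variance. Section VI discusses consequences and limitations. The remaining proofs are in the Appendices.

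## II. Methods

### A. Problem statement

Let $\rho$ be a state on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, where $2\leqslant d_A\leqslant d_B$, and put $D=d_Ad_B$. Write $\rho^\Gamma$ for its partial transpose on $B$. The negativity [3], normalized as in [1], is
$$
N(\rho)=\|\rho^\Gamma\|_1-1=2\operatorname{Tr}(\rho^\Gamma)_+-2, \tag{1}
$$
where $X_+$ is the positive part of $X$. For a vector $\psi$ with Schmidt coefficients $s_i$, normalized or not,
$$
\big\||\psi\rangle\langle\psi|^\Gamma\big\|_1=\Big(\sum_i s_i\Big)^2. \tag{2}
$$

An observable $H$ on $c$ copies gives the *prediction* $\mathsf a_H(\rho)=\operatorname{Tr}H\rho^{\otimes c}$. Since $\operatorname{Tr}\rho=1$, the possible predictions are exactly the real polynomials of degree at most $c$ in $\rho$. The *minimal bias* for a quantity $E$ is
$$
\beta_c(E)=\inf_H\sup_\rho|\mathsf a_H(\rho)-E(\rho)|. \tag{3}
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only. A scalar added to a matrix stands for that multiple of the identity.

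### B. The cost function

Let $\Delta^2_\rho H$ be the variance of $H$ in the state $\rho^{\otimes c}$. The worst-case form of the cost function of [1], with weight ratio $k=w_{\rm ls}/w_{\rm var}$, is
$$
\mathcal C_{c,k}=\inf_H\sup_\rho\Big[\big(\mathsf a_H(\rho)-N(\rho)\big)^2+\frac1k\Delta_\rho^2H\Big]. \tag{4}
$$
For integer $k$, the bracket is the mean squared error of the average of $k$ shots. The bias (3) is the error that remains with unlimited shots, as assumed in most experiments of [1].

### C. Lower bounds from two ensembles

Let $\mathbb E_+$ and $\mathbb E_-$ denote averages over two ensembles of states. If $H$ predicts $E$ with worst-case bias $b$, then
$$
\mathbb E_+E-\mathbb E_-E\leqslant 2b+|\mathbb E_+\mathsf a_H-\mathbb E_-\mathsf a_H|. \tag{5}
$$
Suppose that the ensembles have the same average of $\rho^{\otimes c}$ and that the left side is at least $G>0$. Then $\beta_c(E)\geqslant G/2$. Moreover, every observable has mean squared bias at least $G^2/4$ on the equal mixture of the ensembles. Bounds obtained this way therefore also hold for least-squares training on an explicit distribution.

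## III. Relation to the literature

Direct detection of entanglement by collective measurements goes back to Horodecki and Ekert [4], and measurable bounds on the concurrence to Mintert and Buchleitner [5]. Families of multi-copy witnesses were constructed in [6, 7]. The sequel [2] of [1] fits combinations of permutation operators to two-qubit entanglement data. It does not give convergence rates in $c$.

The usual route to the negativity goes through the moments $\operatorname{Tr}(\rho^\Gamma)^j$ [8, 9]. The closest predecessors of our upper bound are the Chebyshev expansion of Gray *et al.* [9] and the polynomial bounds of De las Cuevas, Fritz and Netzer [10]. They approximate a function of each eigenvalue separately. With Jackson's theorem, this gives $\beta_c(N)\lesssim D/c$, the best earlier guarantee known to us. Recent works certify lower bounds on the negativity from finitely many moments [11, 12], and [12] lists a general estimate of the convergence speed as an open problem. Those bounds are nonlinear functions of the measured moments, whereas we study the expectation of one observable.

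The total number of copies consumed by an estimator is a different resource from $c$. It has recently been studied for spectra [13] and for the trace distance [14]. The latter work also turns trace polynomials in two matrices into observables.

Our lower bounds adapt the method of matching moments from statistics [15], where a logarithmic exchange between bias and variance is also familiar. Square-root lower bounds on polynomial degree are known for classical entropy and support size [16], and Theorem 4(b) is an analogue for entanglement. The random witness in Theorem 4(a) is in the spirit of [17]. We also use classical facts on inertia [18], approximation [19] and symmetrized observables [20].

## IV. Theoretical arguments

This Section contains three tools: a polynomial approximation of the trace norm, a construction of ensembles for (5), and an estimate of the variance.

### A. Approximation for the trace norm

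A polynomial of degree $c$ in a matrix $Y$ resolves eigenvalues only down to $1/c$, which gives a total error $D/c$. One can do better when a matrix $S$ of small trace dominates $\pm Y$. The idea is to count the eigenvalues of $Y$ through a larger matrix that contains square roots. The square roots cancel in the traces of its powers.

**Proposition 1.** *For integers $c,D\geqslant1$ and $s\in(0,1]$, there is a function $p(Y,S)$, equal to a constant plus a linear combination of traces of words of length at most $c$ in $Y$ and $S$, with the following property. For all Hermitian $D\times D$ matrices with $-S\leqslant Y\leqslant S\leqslant 1$, the value $p(Y,S)$ is real and*
$$
|p(Y,S)-\operatorname{Tr}Y_+|\lesssim\frac1c\Big(sD+\frac{\operatorname{Tr}S}{s}\Big)+\frac D{c^2}. \tag{6}
$$

*Proof.* Define
$$
V=\frac1{\sqrt2}\begin{pmatrix}\sqrt{S+Y}\\ \sqrt{S-Y}\end{pmatrix},\qquad J=\begin{pmatrix}\mathbb 1&0\\0&-\mathbb 1\end{pmatrix},
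$$
so that $V^\dagger V=S$ and $V^\dagger JV=Y$. For $t\in[0,1]$, determine $u\geqslant0$ and $v=u+s$ by $uv=t$, and set
$$
M_t=\begin{pmatrix}-u&V^\dagger\\V&-vJ\end{pmatrix}.
$$
This is a Hermitian matrix of size $3D$ and norm at most $3$.

*Counting eigenvalues.* Let $\nu(X)$ be the number of strictly positive eigenvalues of $X$. For $|\delta|<v$, the lower right block $-(vJ+\delta)$ of $M_t-\delta$ has $D$ positive eigenvalues. It is invertible, with $(vJ+\delta)^{-1}=(vJ-\delta)/(v^2-\delta^2)$. The count $\nu$ is additive over an invertible block and its Schur complement [18]. Multiplying the complement by $(v^2-\delta^2)/v>0$ gives
$$
\nu(M_t-\delta)=D+\nu\Big(Y-\frac\delta vS-\theta_\delta\Big),\qquad \theta_\delta=\frac{(u+\delta)(v^2-\delta^2)}v. \tag{7}
$$
Here $|\theta_\delta-t|\leqslant3|\delta|v$. At $\delta=0$ we obtain the exact formula
$$
\operatorname{Tr}Y_+=\int_0^1\nu(Y-t)\,dt=\int_0^1[\nu(M_t)-D]\,dt. \tag{8}
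$$

*Eigenvalues near zero.* For $\delta>0$, let
$$
I(\delta)=\int_0^1[\nu(M_t+\delta)-\nu(M_t-\delta)]\,dt
$$
be the average number of eigenvalues of $M_t$ in $(-\delta,\delta]$. We claim that
$$
I(\delta)\leqslant11\delta\Big(sD+\frac{\operatorname{Tr}S}s\Big)+174D\delta^2. \tag{9}
$$
Put $s'=\max\{s,6\delta\}$, $\eta=\delta/s'\leqslant1/6$ and $Z=\eta(S+3s'^2)$.

If $v<s'$, then $s'=6\delta$ and $t\leqslant v^2<36\delta^2$. These values of $t$ contribute at most $108D\delta^2$ to $I(\delta)$.

If $v\geqslant s'$, then $\delta/v\leqslant\eta$ and $v=s+t/v\leqslant s'+t/s'$. Hence $3\delta v\leqslant3\eta(s'^2+t)$, and by (7) the integrand is at most
$$
\nu\big(Y+Z-(1-3\eta)t\big)-\nu\big(Y-Z-(1+3\eta)t\big).
$$
This expression is nonnegative for all $t\geqslant0$, so we may integrate it over $[0,\infty)$. The result is
$$
\frac{\operatorname{Tr}(Y+Z)_+}{1-3\eta}-\frac{\operatorname{Tr}(Y-Z)_+}{1+3\eta}
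\leqslant\frac{6\eta\operatorname{Tr}Y_++2\operatorname{Tr}Z}{1-9\eta^2}
\leqslant11\delta\Big(s'D+\frac{\operatorname{Tr}S}{s'}\Big).
$$
We used $|\operatorname{Tr}(Y\pm Z)_+-\operatorname{Tr}Y_+|\leqslant\operatorname{Tr}Z$ and $\operatorname{Tr}Y_+\leqslant\operatorname{Tr}S$. Since $s\leqslant s'\leqslant s+6\delta$, this proves (9).

*The polynomial.* Consider the Jackson kernel, the probability density on the circle proportional to $[\sin(c\varphi/2)/\sin(\varphi/2)]^4$. It has degree $2c-2$, and its mass outside $[-a,a]$ is $\lesssim(1+ca)^{-3}$. Its convolution with the indicator of $\{\cos\varphi>0\}$ has the form $q(3\cos\varphi)$, where $q$ is a real polynomial of degree at most $2c-2$. The distance from $\varphi$ to $\pm\pi/2$ is at least $|\cos\varphi|$, so
$$
|q(x)-1_{x>0}|\lesssim(1+c|x|)^{-3}=\int_{|x|}^\infty\frac{3c\,d\delta}{(1+c\delta)^4},\qquad |x|\leqslant3.
$$
Define
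$$
p(Y,S)=\int_0^1[\operatorname{Tr}q(M_t)-D]\,dt. \tag{10}
$$
By (8), its error is $\lesssim\int_0^\infty c(1+c\delta)^{-4}I(\delta)\,d\delta$. Inserting (9) gives (6).

Finally, expand $\operatorname{Tr}M_t^j$ over closed paths between the two blocks. Paths that stay in one block give constants. In any other path, each excursion from the first block into the second takes at least two steps. It contributes a scalar multiple of $V^\dagger J^mV$, which is $S$ or $Y$. Thus only words of length at most $j/2$ occur, and (10) has the stated form. ∎

### B. Ensembles that $c$ copies cannot distinguish

Let $\mathcal F_\omega$ be the class of entire functions satisfying $|F(z)|\leqslant\mathrm{const}\cdot e^{\omega|\operatorname{Im}z|}$. We need two random variables, one usually equal to $\pm\tau$ and the other usually zero, which $\mathcal F_1$ cannot tell apart.

**Lemma 2.** *There is an absolute constant $K\geqslant1$ with the following property. For each $\tau\in(0,1]$ there are real random variables $\xi_\pm$ such that $\mathbb EF(\xi_+)=\mathbb EF(\xi_-)$ for all $F\in\mathcal F_1$, and*
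$$
\Pr(|\xi_+|\neq\tau),\quad \Pr(\xi_-\neq0),\quad \mathbb E|\xi_-|,\quad \mathbb E\xi_\pm^2,\quad \mathbb E\xi_\pm^4\quad\text{are all at most }\kappa:=K\tau^2. \tag{11}
$$

Unless stated otherwise, we take $\tau=1/(4K)$. Then $\kappa=\tau/4\leqslant1/16$ and $\mathbb E|\xi_+|-\mathbb E|\xi_-|\geqslant\tau/2$.

Let $\Psi_0,\dots,\Psi_n$ be orthonormal vectors of the system $AB$ together with a reference system. For $x\in\mathbb R^n$, put $r=\|x\|_2$, and let $\rho(x)$ be the reduced state on $AB$ of
$$
\Psi(x)=\cos r\,\Psi_0+\frac{\sin r}r\sum_{i=1}^nx_i\Psi_i. \tag{12}
$$
This is a unit vector for every $x$, so no truncation of large values will be needed. The ensembles $\mathbb E_\pm$ are defined by taking the $x_i$ to be independent copies of $\xi_\pm/\omega$. In particular, $\mathbb E_\pm r^2\leqslant n\kappa/\omega^2$.

**Proposition 3.** *If $\omega\geqslant2c$, then $\mathbb E_+\rho^{\otimes c}=\mathbb E_-\rho^{\otimes c}$. For every $\omega>0$ and every observable $H$ on $c$ copies,*
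$$
|\mathbb E_+\mathsf a_H-\mathbb E_-\mathsf a_H|\leqslant6n\|H\|e^{-\omega^2/(24c)}. \tag{13}
$$

Both statements are proved in Appendix A.

### C. Upper bound on the variance

Spreading a polynomial over more copies than its degree reduces the variance. Appendix B gives the following estimate.

**Lemma 4.** *Let $H$ be a permutation-invariant observable on $c$ copies. Suppose that $\mathsf a_H$ is a polynomial of degree at most $m\leqslant c$ and that $|\mathsf a_H|\leqslant1$ on all states. Then, for every $\rho$,*
$$
\operatorname{Tr}H^2\rho^{\otimes c}\leqslant(c+1)^{D^2}e^{2m^2/c}. \tag{14}
$$

## V. Results

### A. Predicting the negativity

**Theorem 1.** *For all $2\leqslant d_A\leqslant d_B$ and $c\geqslant1$,*
$$
\beta_c(N)\asymp d_A\min\Big\{1,\frac{\sqrt{d_B}}c\Big\}. \tag{15}
$$

*Proof of the upper bound.* Take
$$
Y=\rho^\Gamma,\qquad S=\mathbb 1_A\otimes\rho_B^T.
$$
The maps $X\mapsto(\operatorname{Tr}X)\mathbb 1\pm X^T$ are completely positive, since their Choi matrices are $\mathbb 1\pm\mathrm{SWAP}$. Applying them to subsystem $A$ of $\rho$ and transposing the result gives $S\pm Y\geqslant0$. Also, $S\leqslant1$ and $\operatorname{Tr}S=d_A$.

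It follows that $\|Y\|_1\leqslant d_A$, so $H=0$ suffices when $c<\sqrt{d_B}$. For $c\geqslant\sqrt{d_B}$, use Proposition 1 with $s=d_B^{-1/2}$. By (1), the polynomial $2p(Y,S)-2$ predicts $N$ with bias
$$
\lesssim\frac{d_A\sqrt{d_B}}c+\frac{d_Ad_B}{c^2}\leqslant\frac{2d_A\sqrt{d_B}}c.
$$

*Proof of the lower bound.* Put $h=\lfloor d_A/2\rfloor$, $m=\lfloor d_B/(2h)\rfloor$ and $n=mh$. Then $h\geqslant d_A/3$ and $d_B/4\leqslant n\leqslant d_B/2$. Label $2hm$ basis vectors of $B$ as $|i,l\rangle$, with $i\leqslant2h$ and $l\leqslant m$. In (12), use
$$
\Psi_0=\frac1{\sqrt n}\sum_{i\leqslant h,\ l\leqslant m}|i\rangle|i,l\rangle|l\rangle,\qquad
\Psi_{il}=|h+i\rangle|h+i,l\rangle|l\rangle\quad(i\leqslant h),
$$
where the last factor is the reference system.

The state $\rho(x)$ is a sum of $m$ unnormalized pure states on orthogonal subspaces of $B$. With $x_l=(x_{il})_{i\leqslant h}$, formula (2) gives
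$$
N(\rho(x))+1=h\cos^2r+\frac{2h}{\sqrt n}\frac{|\sin2r|}{2r}\|x\|_1+\frac{\sin^2r}{r^2}\sum_l\|x_l\|_1^2.
$$
We have $1-r\leqslant|\sin2r|/(2r)\leqslant1$, $\|x\|_1\leqslant\sqrt n\,r$ and $\sum_l\|x_l\|_1^2\leqslant hr^2$. Therefore
$$
\Big|N(\rho(x))+1-h-\frac{2h}{\sqrt n}\|x\|_1\Big|\leqslant3hr^2.
$$
For every $\omega\geqslant3\sqrt{d_B}$, averaging yields
$$
\mathbb E_+N-\mathbb E_-N\geqslant\frac{\tau h\sqrt n}\omega-\frac{6hn\kappa}{\omega^2}\geqslant\frac\tau{12}\frac{d_A\sqrt{d_B}}\omega. \tag{16}
$$
Choose $\omega=\max\{2c,3\sqrt{d_B}\}$, and apply Proposition 3 and (5). ∎

The optimal observable is explicit. The trace of a word of length $j$ in $Y$ and $S$ is the expectation of a product of two cyclic shifts. One acts on all $j$ copies of $B$. The other acts in the opposite direction, on the copies of $A$ at the positions of $Y$. A word without $Y$ carries an extra factor $d_A$. Thus $H$ is a Hermitian combination of permutation operators, with coefficients given by (10).

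When $d_A=d_B$, the lower bound has $m=1$ and uses only pure states. In this case mixed states increase the minimal bias by at most a constant factor.

### B. Predicting the negativity from moments of the partial transpose

Let $\beta_c^{\rm PT}(N)$ be defined as in (3), but over observables whose prediction depends only on the spectrum of $\rho^\Gamma$. This class contains all combinations of products of the moments $\operatorname{Tr}(\rho^\Gamma)^j$ that use at most $c$ copies.

**Theorem 2.** *For all dimensions and all $c\geqslant1$,*
$$
\min\{1,D/c\}\lesssim\beta_c^{\rm PT}(N)\lesssim D/c.
$$

For small $\epsilon$, this restriction therefore multiplies the required number of copies by a factor of order $\sqrt{d_B}$.

*Proof.* By Jackson's theorem [19], a polynomial of degree $c$ approximates $|x|$ on $[-1,1]$ with error $\lesssim1/c$. Summing over the eigenvalues of $\rho^\Gamma$ gives the upper bound.

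For the lower bound, regard the prediction as a polynomial in $Y=\rho^\Gamma$, and let $b$ be its worst-case bias. All Hermitian matrices of unit trace near $\mathbb 1/D$ are partial transposes of states. The polynomial is invariant under unitary conjugation in this neighborhood, and hence on the whole hyperplane of unit trace. Its value is therefore a symmetric polynomial of degree at most $c$ in the eigenvalues.

*A family of spectra.* Splitting both local spaces into two-dimensional subspaces gives $n=\lfloor d_A/2\rfloor\lfloor d_B/2\rfloor\geqslant D/9$ two-qubit blocks. Assign them the weights
$$
w_j=\frac1{8\sqrt{nj}}\quad(1\leqslant j<n),\qquad w_0=\frac12-\sum_{j=1}^{n-1}w_j\geqslant\frac14.
$$
Call $x\in[-\frac14,\frac14]^n$ *admissible* if deleting one of its coordinates leaves a vector of Euclidean norm at most $1/(8\sqrt n)$. Let $y_0$ be the deleted coordinate, and let $y_1,y_2,\dots$ be the others in order of decreasing modulus. Then $|y_j|\leqslant w_j$ for all $j$. The direct sum of the operators
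$$
w_j\big(|00\rangle\langle00|+|11\rangle\langle11|\big)+y_j\big(|00\rangle\langle11|+|11\rangle\langle00|\big)
$$
is thus a state. Apart from fixed zeros, its partial transpose has the eigenvalues $w_j,w_j$ and $\pm x_i$. Its negativity is $2\|x\|_1$.

Consequently, there is a single polynomial $P$ of degree at most $c$ such that $e(x)=2\|x\|_1-P(x)$ satisfies $|e(x)|\leqslant b$ at every admissible point. Set $e(x)=0$ at all other points.

*Changing one coordinate at a time.* Put $\omega=\max\{c,2n\}$ and $x_i=\frac14\sin(\xi_i/\omega)$, with independent $\xi_i$. We change their distributions from $\xi_-$ to $\xi_+$, one after another.

At step $i$, Chebyshev's inequality and (11) show that the event $\sum_{j\neq i}\xi_j^2\leqslant n$ fails with probability at most $\kappa/[n(1-\kappa)^2]\leqslant1/(2n)$. On this event, $x$ is admissible for every value of $\xi_i$. As a function of $\xi_i$, the value $P(x)$ belongs to $\mathcal F_1$. The conditional mean of $e$ therefore increases by
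$$
\frac12\Big(\mathbb E\Big|\sin\frac{\xi_+}\omega\Big|-\mathbb E\Big|\sin\frac{\xi_-}\omega\Big|\Big)
\geqslant\frac12\Big((1-\kappa)\sin\frac\tau\omega-\frac\kappa\omega\Big)\geqslant\frac\tau{4\omega}.
$$
Outside the event, it decreases by at most $2b$. Summing over the $n$ steps gives
$$
2b\geqslant n\Big(\frac\tau{8\omega}-\frac bn\Big).
$$
Hence $b\geqslant\tau n/(24\omega)$, as required. ∎

### C. Accounting for the variance

**Theorem 3.** *Let $k\geqslant1$ and $L=\min\{c,\ln(3kc)\}$. Then*
$$
\mathcal C_{c,k}\gtrsim d_A^2\min\Big\{1,\frac{d_B}{cL}\Big\}. \tag{17}
$$
*If $k\geqslant(c+1)^{2D^2}$, the reverse inequality also holds, with an absolute constant.*

The proof is in Appendix C. Repeating the measurement thus helps only logarithmically, even if the observable is reoptimized for the number of shots. For $c\gg\sqrt{d_B}$, reaching the error (15) requires a number of shots exponential in $c$.

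### D. Predicting measures that are hard to compute

The negativity vanishes on some entangled states. Two standard measures agree with it on pure states and detect all entanglement. The robustness [21] is
$$
R(\rho)=\min\{t\geqslant0:\ \rho=(1+t)\sigma_1-t\sigma_2,\ \ \sigma_1,\sigma_2\text{ separable}\}.
$$
The convex roof $\widehat N$ [22] is the least average negativity of a decomposition of $\rho$ into pure states.

We call $E$ a *normalized convex monotone* if it is convex, does not increase on average under local operations and classical communication (LOCC), vanishes on separable states, and equals $1$ on a Bell pair. Examples are the entanglement of formation, the relative entropy of entanglement and the squashed entanglement.

**Theorem 4.** *(a) If $d_A=d_B=d$, then*
$$
\beta_c(R),\ \beta_c(\widehat N)\gtrsim\min\{1,d^2/c\}.
$$
*(b) If $d_B\geqslant4$, every normalized convex monotone satisfies*
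$$
\beta_c(E)\gtrsim\min\{1,D/c^2\}.
$$

The proof is in Appendix D. By part (a) and Theorem 1, both extensions of the negativity need more copies than the negativity itself, by a factor at least of order $\sqrt d$. This separation uses no computational assumption.

## VI. Discussion

Theorem 1 gives a sharp form, for the negativity, to the suggestion of [1] that more copies yield tighter measurable bounds. If $H$ has bias $b$, then $H-b$ and $H+b$ bound the negativity from below and above on every state. For $d\times d$ states and $c\geqslant\sqrt d$, our interval has width $O(d^{3/2}/c)$. No pair of observables has a worst-case width of smaller order, because the midpoint of the interval is itself a prediction.

Witnesses, which were offered in [1] as an explanation of this behavior, need fewer copies. Let $T_c$ be the Chebyshev polynomial, and consider the prediction $D-\operatorname{Tr}T_c(1-2\rho^\Gamma)$. It is nonnegative when $\rho^\Gamma\geqslant0$. It is always at most $2D-c^2N(\rho)$, since $T_c(1+x)\geqslant1+c^2x$ for $x\geqslant0$. One witness on $O(d/\sqrt\epsilon)$ copies therefore detects every state with $N>\epsilon$, while quantifying $N$ to that accuracy takes $\Theta(d^{3/2}/\epsilon)$ copies.

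Proposition 1 applies to other quantities as well. For two $D$-dimensional states, take $Y=(\rho-\sigma)/2$, $S=(\rho+\sigma)/2$ and $s=D^{-1/2}$. This shows that a polynomial of degree $O(\sqrt D/\epsilon)$ approximates their trace distance within $\epsilon$.

Our results count the copies on which one observable acts. They do not bound the total sample cost of protocols that process the data nonlinearly, and Theorem 3 shows that the optimal bias comes with a large variance. We have matched (17) only for large $k$. Theorem 4 gives lower bounds only, so the exact exponents for the robustness and for the entanglement of formation remain open. The same is true of multipartite measures and channel capacities, which were also raised in [1].

## Appendix A: Construction of the ensembles

*Proof of Lemma 2.* Fix a real even Schwartz function $\phi$ with $\int\phi(x)e^{i\lambda x}dx=1$ for $|\lambda|\leqslant2$. By the Paley–Wiener–Schwartz theorem, any $F\in\mathcal F_1$ has Fourier transform supported in $[-1,1]$. Hence $F*\phi=F$. Put
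$$
g(x)=\tfrac12[\phi(x-\tau)+\phi(x+\tau)]-\phi(x).
$$
Then $\int Fg=\frac12[F(\tau)+F(-\tau)]-F(0)$. Taylor's formula gives $\int(1+|x|)^4|g|\leqslant(K-1)\tau^2$ for an absolute constant $K$.

Write $g=g_+-g_-$ for the decomposition into positive and negative parts, and $\delta_a$ for the point mass at $a$. The positive measures
$$
\tfrac12(\delta_\tau+\delta_{-\tau})+g_-\,dx,\qquad \delta_0+g_+\,dx
$$
give the same integral to every $F\in\mathcal F_1$. In particular, they have the same mass, which is at least $1$. Normalize them to obtain the distributions of $\xi_+$ and $\xi_-$, respectively. The estimates (11) follow from the bound on $g$. ∎

*Proof of Proposition 3.* The coefficient vector in (12) is
$$
a(x)=\exp\Big(\sum_ix_iX_i\Big)e_0,\qquad X_i=e_ie_0^T-e_0e_i^T,
$$
where $e_0,\dots,e_n$ is the standard basis of $\mathbb R^{n+1}$. It is entire in $x$ and satisfies $a^Ta=1$. The prediction equals $(a^{\otimes c})^TH'a^{\otimes c}$, where $H'$ is a compression of $H\otimes\mathbb 1$. It therefore extends to an entire function of modulus at most $\|H\|\,\|a\|^{2c}$.

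Give one coordinate an imaginary part $y$, and keep the others real. The $X_i$ are real antisymmetric matrices of norm $1$, so the Dyson series shows that $a$ moves by at most $e^{|y|}-1$. Thus
$$
\|a\|\leqslant e^{|y|},\qquad \|a\|^2=1+2\|\operatorname{Im}a\|^2\leqslant1+2(e^{|y|}-1)^2. \tag{A1}
$$
By the first bound, the prediction belongs to $\mathcal F_{2c}$ in each coordinate. If $\omega\geqslant2c$, Lemma 2 allows us to change the distributions of the coordinates one at a time without changing its mean. This holds for every $H$, which proves the first assertion.

Using the first bound in (A1) for $|y|\geqslant1$ and the second for $|y|\leqslant1$, we get $\|a\|^2\leqslant e^{6y^2}$. We now use Achieser's theorem [19]: a function that is real on $\mathbb R$, and holomorphic and bounded by $Q$ in the strip $|\operatorname{Im}z|<y$, is within $\frac8\pi Qe^{-\omega y}$ of an element of $\mathcal F_\omega$, uniformly on $\mathbb R$.

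Apply it in one coordinate, with $y=\omega/(12c)$ and $Q=\|H\|e^{6cy^2}$. Changing the distribution of that coordinate alters the mean by at most $\frac{16}\pi\|H\|e^{-\omega^2/(24c)}$. Summing over the coordinates gives (13). ∎

## Appendix B: Upper bound on the variance

We prove Lemma 4. Add a reference system of dimension $D$ to each copy, and put $\widetilde H=H\otimes\mathbb 1$. We first bound the matrix elements of $\widetilde H$ between tensor powers.

Let $\phi,\psi\in\mathbb C^{D^2}$ be unit vectors that are neither parallel nor orthogonal. Adjust a phase so that $\langle\phi|\psi\rangle=1/\cosh2y$ with $y>0$. Then $\psi+\phi$ and $\psi-\phi$ are orthogonal. Hence there are orthonormal vectors $e,f$ for which the curve $\chi(z)=\cos z\,e+\sin z\,f$ satisfies
$$
\chi(iy)=\sqrt{\cosh2y}\,\psi,\qquad\chi(-iy)=\sqrt{\cosh2y}\,\phi.
$$
The function $F(z)=\langle\chi(\bar z)^{\otimes c}|\widetilde H|\chi(z)^{\otimes c}\rangle$ is entire. For real $z$, it is the prediction on the reduced state of $\chi(z)$. It is therefore a trigonometric polynomial of degree at most $2m$, bounded by $1$ on the real line. The maximum principle gives $|F(iy)|\leqslant e^{2my}$, so
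$$
|\langle\phi^{\otimes c}|\widetilde H|\psi^{\otimes c}\rangle|\leqslant\frac{e^{2my}}{(\cosh2y)^c}\leqslant e^{m^2/c}. \tag{B1}
$$
The last step uses, with $a=m/c$,
$$
\sup_u(au-\ln\cosh u)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)\leqslant a^2.
$$
By continuity, (B1) holds for all unit vectors.

Now let $\psi$ purify $\rho$. The vector $\widetilde H\psi^{\otimes c}$ lies in the symmetric subspace. The projector onto that subspace is its dimension times the Haar average of $|\phi\rangle\langle\phi|^{\otimes c}$ [20], and the dimension is at most $(c+1)^{D^2}$. Since $\operatorname{Tr}H^2\rho^{\otimes c}=\|\widetilde H\psi^{\otimes c}\|^2$, the bound (B1) gives (14). ∎

## Appendix C: Bounds on the cost function

We prove Theorem 3.

*Lower bound.* If $L=c$, the claim follows from Theorem 1. Suppose that $L=\ln(3kc)$. It suffices to consider observables with worst-case cost at most $d_A^2$. Such an observable has $|\mathsf a_H|\leqslant2d_A$ and $\operatorname{Tr}H^2\rho^{\otimes c}\leqslant5kd_A^2$ on all states. Let $b$ be its worst-case bias.

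Use the ensembles of Theorem 1, and put
$$
\omega=\max\{3\sqrt{d_B},\,C\sqrt{cL}\},\qquad G=\frac\tau{12}\frac{d_A\sqrt{d_B}}\omega,\qquad \Lambda=\frac{40kd_A^2}G,
$$
where $C$ is an absolute constant to be chosen. Replace by zero all eigenvalues of $H$ whose modulus exceeds $\Lambda$. This changes each prediction by at most $5kd_A^2/\Lambda=G/8$. Applying (5), (13) and (16) to the truncated observable gives
$$
G\leqslant2b+\frac G4+6d_B\Lambda e^{-\omega^2/(24c)}.
$$
With $z=\omega^2/c\geqslant C^2\ln(3kc)$, the last term equals $240(12/\tau)^2\,kc\,ze^{-z/24}\,G$. For sufficiently large $C$, it is at most $G/4$ for all $k,c\geqslant1$. Hence $b\geqslant G/4$, which proves (17).

*Upper bound.* Let $k\geqslant(c+1)^{2D^2}$, and put
$$
m=\min\Big\{c,\Big\lfloor\sqrt{(c\ln k)/8}\Big\rfloor\Big\}.
$$
Then $m\geqslant1$ and $m^2\asymp cL$. Take the $m$-copy observable of Theorem 1 and symmetrize it over $c$ copies. Its prediction is unchanged, so its squared bias is at most a constant times the right side of (17).

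The prediction has modulus $\lesssim d_A$. Lemma 4 therefore gives
$$
\frac{\Delta_\rho^2H}k\lesssim d_A^2(c+1)^{D^2}k^{-3/4}\leqslant\frac{d_A^2}{c^2}.
$$
This is also bounded by the right side of (17). ∎

## Appendix D: Lower bounds for other entanglement measures

### 1. Robustness and the convex roof of the negativity

We prove Theorem 4(a). The robustness is convex and equals $N$ on pure states [21], so $R\leqslant\widehat N$. It is enough to bound $\mathbb E_+R-\mathbb E_-\widehat N$ from below.

Put $h=\lfloor d/2\rfloor$. Choose orthogonal $h$-dimensional subspaces $A_0,A_1$ of $A$, and likewise $B_0,B_1$ of $B$. Let $|\alpha\rangle$ run over a product basis of $A_0\otimes B_0$, and let $U_\alpha$ be independent Haar-random unitaries on $A_1$. Define
$$
|e_{\alpha j}\rangle=U_\alpha|j\rangle\otimes|j\rangle\in A_1\otimes B_1,\qquad
\Psi_0=\frac1h\sum_\alpha|\alpha\rangle|\alpha\rangle,\qquad \Psi_{\alpha j}=|e_{\alpha j}\rangle|\alpha\rangle.
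$$
Here $n=h^3$. For $\omega\geqslant2c$, the two ensembles have the same $c$-copy average for each choice of the $U_\alpha$. This remains true after averaging over the unitaries.

*Upper estimate.* Measuring the reference system in the basis $|\alpha\rangle$ decomposes $\rho(x)$ into pure states. With $x_\alpha=(x_{\alpha j})_j$, formula (2) gives
$$
\widehat N(\rho(x))\leqslant\sum_\alpha\Big(\frac1h+\|x_\alpha\|_1\Big)^2-1\leqslant\frac2h\|x\|_1+hr^2. \tag{D1}
$$

*Lower estimate.* Fix $x$. With the convention $\operatorname{sgn}0=1$, put
$$
W=\sum_{\alpha,j}\operatorname{sgn}(x_{\alpha j})|e_{\alpha j}\rangle\langle\alpha|,\qquad
\|W\|_\times=\max|\langle a_1b_1|W|a_0b_0\rangle|,
$$
where the maximum is over unit vectors $a_i\in A_i$ and $b_i\in B_i$. Direct calculation gives
$$
|\operatorname{Tr}W\rho(x)|=\frac{|\sin2r|}{2r}\frac{\|x\|_1}h\geqslant\frac{\|x\|_1}h-hr^2, \tag{D2}
$$
independently of the unitaries.

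Let $\Pi$ project onto $(A_0\otimes B_1)\oplus(A_1\otimes B_0)$. For a product vector $a\otimes b$ with components $a_i\in A_i$ and $b_i\in B_i$,
$$
|\langle ab|W|ab\rangle|\leqslant\|W\|_\times\|a_0\|\|a_1\|\|b_0\|\|b_1\|\leqslant\tfrac12\|W\|_\times\langle ab|\Pi|ab\rangle.
$$
Suppose that $\rho(x)=(1+t)\sigma_1-t\sigma_2$ with separable $\sigma_1,\sigma_2$. Since $\operatorname{Tr}\Pi\rho(x)=0$, we have $(1+t)\operatorname{Tr}\Pi\sigma_1=t\operatorname{Tr}\Pi\sigma_2\leqslant t$. It follows that
$$
|\operatorname{Tr}W\rho(x)|\leqslant\|W\|_\times R(\rho(x)). \tag{D3}
$$

We next show that $\mathbb E_U\|W\|_\times\leqslant10$. For fixed unit vectors, $\operatorname{Re}\langle a_1b_1|W|a_0b_0\rangle$ is distributed as $\sum_\alpha|\langle\alpha|a_0b_0\rangle|\,\zeta_\alpha$. Here the $\zeta_\alpha$ are independent, and each is a coordinate of a uniform unit vector in $\mathbb R^{2h}$. Such a coordinate satisfies $\mathbb Ee^{\lambda\zeta_\alpha}\leqslant e^{\lambda^2/(4h)}$. The sum obeys the same bound, because the squares of its coefficients add up to $1$.

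Choose a $1/8$-net with at most $17^{2h}$ points in each of the four unit spheres. By multilinearity, $\|W\|_\times$ is at most twice the largest real part on these nets. The usual bound for a maximum of subgaussian variables gives
$$
\mathbb E_U\|W\|_\times\leqslant2\sqrt{h^{-1}\ln17^{8h}}<10.
$$
Jensen's inequality, (D2) and (D3) now imply
$$
\mathbb E_UR(\rho(x))\geqslant\frac{\|x\|_1}{10h}-hr^2. \tag{D4}
$$

*Comparison.* This time choose $\tau=1/(50K)$, so that $\kappa=\tau/50$. Take $\omega=\max\{2c,h^2\}$. From (11), (D1) and (D4),
$$
\mathbb E_+R-\mathbb E_-\widehat N\geqslant\frac{h^2}\omega\Big(\frac{(1-\kappa)\tau}{10}-2\kappa-\frac{2\kappa h^2}\omega\Big)\geqslant\frac{\tau h^2}{100\,\omega}.
$$
Since $h\geqslant d/3$, inequality (5) proves the claim for both measures. ∎

### 2. Normalized convex monotones

We prove Theorem 4(b), again with $\tau=1/(4K)$. Split the system into $m+1=\lfloor d_A/2\rfloor\lfloor d_B/2\rfloor$ two-qubit blocks, labeled $l=0,\dots,m$. Since $d_B\geqslant4$, we have $m\geqslant D/18$. In (12), use
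$$
\Psi_0=|00\rangle_0|0\rangle,\qquad\Psi_{l0}=|00\rangle_l|l\rangle,\qquad\Psi_{l1}=|11\rangle_l|l\rangle\qquad(1\leqslant l\leqslant m).
$$
A local measurement identifies the block without disturbing the pure state inside it. Convexity and monotonicity therefore give
$$
E(\rho(x))=\frac{\sin^2r}{r^2}\sum_{l=1}^m(x_{l0}^2+x_{l1}^2)E_l,
$$
where $E_l$ is the entanglement of the normalized state in block $l$.

Every pure two-qubit state can be obtained from a Bell pair by LOCC [23], so $0\leqslant E_l\leqslant1$. Moreover, $E_l=1$ if $|x_{l0}|=|x_{l1}|\neq0$, and $E_l=0$ if either coordinate vanishes. Using (11), together with $r^2-\sin^2r\leqslant r^4/3$ and $\mathbb E_+r^4\leqslant4m^2\kappa/\omega^4$, we obtain
$$
\mathbb E_+E\geqslant\frac{2m\tau^2(1-\kappa)^2}{\omega^2}-\frac{4m^2\kappa}{3\omega^4},\qquad
\mathbb E_-E\leqslant\frac{2m\kappa^2}{\omega^2}.
$$
For $\omega=\max\{2c,2\sqrt{Km}\}$, the difference is at least $m\tau^2/\omega^2\gtrsim\min\{1,D/c^2\}$. Proposition 3 and (5) complete the proof. ∎
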